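\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Optimal Complexity of Regularised Newton Methods under Gradients and Hessians of Unequal Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonconvex minimisation with a Lipschitz continuous Hessian and exact function values. Gradient and Hessian estimates are accurate with probabilities $p_1$ and $p_2$, and are arbitrary otherwise. Bellavia and Gurioli proved an expected $O(\epsilon^{-3/2})$ bound when the two estimates are simultaneously accurate with probability above $2/3$. We determine the optimal expected number of iterations for every pair $p_1,p_2\in(0,1]$. For small $\epsilon$ it is, up to absolute constants,
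\[
\min\big\{p_1^{-1/4}p_2^{-3/4},\;p_1^{-2/3}p_2^{-1/3}\big\}\,\sqrt L\,\Delta\,\epsilon^{-3/2},
\]
where $L$ is the Lipschitz constant and $\Delta$ is the initial gap. In particular, with reliable Hessians, an unreliable gradient costs a factor $p_1^{-1/4}$ rather than $p_1^{-1}$. The upper bound is attained by a method that knows none of these parameters, and it also holds under dynamic accuracy requirements. The lower bound holds in high dimension for all randomised methods.
\end{abstract}

\noindent{\bf Keywords.} Regularised Newton methods; probabilistic models; inexact derivatives; worst-case complexity; lower bounds.

\section{Introduction}
Adaptive Cubic Regularisation (ARC) addresses the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is bounded below, may be nonconvex, and has a Lipschitz continuous Hessian. With exact derivatives it finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations \cite{NP,CGT}, and this order is optimal \cite{CDHS}.

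Bellavia and Gurioli \cite{BG} analysed a variant with exact function values and random derivative estimates. Let $p$ be the probability, given the past, that both estimates are accurate, and let $N_\epsilon$ be the first iteration at which the true gradient has norm at most $\epsilon$. Their main theorem gives
\begin{equation}\label{old}
\E[N_\epsilon]\le\frac{3p}{(3p-2)(2p-1)}\,C\epsilon^{-3/2}\qquad\text{for }p>\tfrac23,
\end{equation}
where $C$ depends on the problem and on the algorithmic parameters. In their sampling scheme $p=p_1p_2$, with $p_1$ and $p_2$ the probabilities of an accurate gradient and of an accurate Hessian.

One might expect the best possible factor in \eqref{old} to be $1/\min(p_1,p_2)$, the time needed to see one accurate estimate of each kind. We show that it is smaller, because the more reliable derivative can partly replace the other. The optimal factor is
\begin{equation}\label{Gamma}
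\Gamma(p_1,p_2)=\begin{cases}p_1^{-1/4}p_2^{-3/4},&p_1\le p_2,\\[2pt] p_1^{-2/3}p_2^{-1/3},&p_1> p_2.\end{cases}
\end{equation}

Sections 1.1 and 1.2 discuss earlier work and list our contributions. Section 2 presents the method and the assumptions, and Section 3 proves the upper bound. Section 4 extends it to dynamic accuracy requirements. Section 5 proves the lower bound, and Section 6 concludes.

\medskip\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on matrices and tensors. Unless stated otherwise, $O(\cdot)$ and $\asymp$ hide absolute constants. We set $p_{\min}=\min(p_1,p_2)$.

\subsection{Related works}
Cartis and Scheinberg \cite{CS} obtained an expected $O(\epsilon^{-3/2})$ bound for $p>1/2$, under accuracy conditions that involve the step. Later work allows inexact function values \cite{BGMT} and gives high-probability and second-order guarantees \cite{SX}. These analyses also need accurate models more than half of the time. Smaller probabilities are allowed in \cite{GRVZ,SX2}, and separate gradient and Hessian probabilities appear in \cite{BBD}, but the first-order rate in these papers is $O(\epsilon^{-2})$.

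For exact derivatives, the trade-off in which Hessians are scarce is understood. Building on lazy Hessian updates \cite{DCJ}, the upper bounds of \cite{ABSZ,CLLZ} and the lower bound of \cite{Wu} show that $n_g$ gradients and $n_H\le n_g$ Hessians are needed and suffice, in high dimension, when $n_g^2n_H\asymp(\sqrt L\Delta\epsilon^{-3/2})^3$. The substitution $n_g=p_1N$, $n_H=p_2N$ predicts the second line of \eqref{Gamma}, so those exponents originate in these works. However, their methods do not allow unmarked wrong answers, and the lower bound of \cite{Wu} charges a function value as a gradient. We know of no earlier counterpart of the first line of \eqref{Gamma}.

We use several known ideas. Our selection rule is the minimum loss-weight rule of Mahalanabis and \v Stefankovi\v c \cite{MS}, with finite differences as tests. Bias is reduced by randomised telescoping, as in \cite{RG}. Gradients are updated by Hessian-vector products in \cite{Shen,ACDFSS}, in \cite{Shen} at a random point of the step. Our inertial step adapts the optimistic online-to-nonconvex schemes of \cite{CMO,JMP,CLLZ}. The lower bound uses zero-chains and random embeddings \cite{CDHS,ACDFSW}, and one of our two hard functions uses the path-Laplacian blocks of Zhou \cite{Zhou}.

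\subsection{Contributions}
\begin{itemize}
\item We replace the factor in \eqref{old} by $\Gamma(p_1,p_2)$ for all $p_1,p_2>0$, with the optimal dependence on $L$ and $\Delta$ (Theorem \ref{thmain}). The leading term has no logarithm. The two estimates need never be accurate at the same iteration.
\item We prove the same bound when the gradient and Hessian errors are of order $\|\nabla f\|^2$ and $\|\nabla f\|$, the orders used in \cite{BG} (Theorem \ref{thdyn}).
\item We prove a matching lower bound for every pair $(p_1,p_2)$ (Theorem \ref{thlow}). It holds for arbitrarily small positive tolerances and any fixed number of exact function values per iteration.
\end{itemize}

\section{A stochastic regularised Newton algorithm with unreliable derivatives}
\begin{assumption}\label{Af}
The function $f$ in \eqref{prob} is twice continuously differentiable and bounded below by $f_{low}$, and $\nabla^2f$ is Lipschitz continuous with constant $L>0$.
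\end{assumption}

We set $\Delta=f(x_{in})-f_{low}$, where $x_{in}$ is the starting point. An \emph{iteration} is one call to the derivative oracle: the method chooses a point $X_k$ and receives a vector $\overline{\nabla f}(X_k)$ and a symmetric matrix $\overline{\nabla^2f}(X_k)$. It is not told whether they are accurate.

Iterations are grouped into \emph{cycles}. A cycle starts from a point $\bar x$ and uses a \emph{guess} $a=(\hat L,\hat\epsilon,\hat p_1,\hat p_2)$. Let $\theta\in(0,1/120]$ be a small absolute constant, to be fixed in Section 3. The guess determines the type and the parameters of the cycle:
\[
\begin{array}{lllll}
\text{type G }(\hat p_1\le\hat p_2):& m=\lceil\hat p_2/\hat p_1\rceil,&\ell=\theta/\sqrt m,&\nu_2=\theta/m,&J=1+\lceil\log_2m\rceil,\\[3pt]
\text{type H }(\hat p_1>\hat p_2):& m=T^3,&\ell=\theta/T^2,&\nu_2=\theta,&J=1+\lceil\log_2T\rceil,
\end{array}
\]
where $T=\lceil(\hat p_1/\hat p_2)^{1/3}\rceil$. For both types we set $\nu_1=\theta$ and
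\[
h=\sqrt{\ell\hat\epsilon/\hat L},\qquad K_j=\lceil\ln(1/\theta)/\hat p_j\rceil,\qquad c_a=\big\lceil\theta^{-1}\big(K_1+K_2+5m\min(K_1,K_2)\big)\big\rceil.
\]
The cycle works with the scaled function
\[
\varphi(x)=f(\bar x+hx)/(\hat\epsilon h).
\]
Accordingly, gradient estimates are divided by $\hat\epsilon$ and Hessian estimates by $\hat\epsilon/h$. If $\hat L\ge L$, then $\nabla^2\varphi$ is $\ell$-Lipschitz.

Two procedures approximate $\nabla^j\varphi(z)$, $j\in\{1,2\}$. We write $P[u]=P^Tu$ for a vector $P$ and $P[u]=u^TPu$ for a symmetric matrix $P$.

\medskip\noindent{\bf Procedure Select.} The input is a list of candidates for $\nabla^j\varphi(z)$. While two or more remain, take a pair $P,P'$ at maximal distance and a unit vector $u$ with $|(P-P')[u]|=\|P-P'\|$. With $t=\nu_j$, compute
\[
\frac{\varphi(z+tu)-\varphi(z-tu)}{2t}\quad(j=1),\qquad\frac{\varphi(z+tu)-2\varphi(z)+\varphi(z-tu)}{t^2}\quad(j=2).
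\]
Delete the member of the pair whose value at $u$ is farther from this number, breaking ties arbitrarily. Return the last candidate.

\medskip\noindent{\bf Procedure Estimate$_j(z,P)$.} Here $P$ is a prediction of $\nabla^j\varphi(z)$. Start at level $l=1$. At level $l$, perform $lK_j$ new iterations at $z$, and let $P^{(l)}$ be the result of Select applied to $P$ and the new estimates of order $j$. If $l<J$, toss a fair coin to decide whether to go to level $l+1$; if $l=J$, stop. Set $W_l=2^{l-1}$ if level $l$ was reached and $W_l=0$ otherwise. Return the pair
\[
P^{(1)},\qquad Y=\sum_{l\text{ reached}}(W_l-W_{l+1})P^{(l)}.
\]

\begin{algo}[One cycle from $\bar x$ with guess $a$]\label{cycle}\mbox{}
\begin{description}
\item[Step 1: Initial approximations.] Set $x_0=0$. Apply Select to $K_1$ gradient estimates at $x_0$ to get $g_0$, and to $K_2$ Hessian estimates at $x_0$ to get $B_0$. If $g_0\ne0$, set $x^+=-mg_0/\|g_0\|^2$.
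\item[Step 2: Steps of type G.] If the type is G, do the following for $i=0,\dots,m-1$. Compute
\[
s_i\in\arg\min_{\|s\|\le1}\;g_i^Ts+\tfrac12s^TB_is,\qquad x_{i+1}=x_i+s_i,
\]
and perform one iteration at $x_{i+1}$. Draw $z_i$ uniformly on the segment $[x_i,x_{i+1}]$ and set
\[
(B_{i+1},Y_i)=\text{Estimate}_2(z_i,B_i),\qquad g_{i+1}=g_i+Y_is_i.
\]
\item[Step 3: Steps of type H.] If the type is H, set $\mu=T/20$, $s_{-1}=z_{-1}=z_{-2}=0$ and $\hat g_{-1}=\hat g_{-2}=g_0$. For $i=0,\dots,m-1$, set $z_i=x_i+s_{i-1}/2$ and compute
\begin{gather*}
(\hat g_i,Y_i)=\text{Estimate}_1\big(z_i,\;2\hat g_{i-1}-\hat g_{i-2}+B_0(z_i-2z_{i-1}+z_{i-2})\big),\\
s_i\in\arg\min_{\|s\|\le1}\;Y_i^Ts+\tfrac12(s-s_{i-1})^T(\mu I+\tfrac12B_0)(s-s_{i-1}),\qquad x_{i+1}=x_i+s_i.
\end{gather*}
Split the indices into $T^2$ \emph{windows} of $T$ consecutive indices. After each window, perform one iteration at the mean of its midpoints $w_i=x_i+s_i/2$.
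\item[Step 4: Acceptance.] Among $x^+$ and the points $x_i$ computed so far, including $x_0$, return one with the least value of $\varphi$, in the original variables.
\end{description}
If the cycle is about to exceed $c_a$ iterations, it is interrupted and goes to Step 4.
\end{algo}

\begin{algo}[Adaptive choice of the guess]\label{outer}\mbox{}
\begin{description}
\item[Step 0: Initialisation.] A constant $D>0$ is given. Set $\bar x=x_{in}$. The guesses are $a=(2^{i_1},2^{i_2},2^{-i_3},2^{-i_4})$ with integers $i_1,i_2$ and $i_3,i_4\ge0$. For each of them set
\[
\beta_a=\prod_{l=1}^4(1+|i_l|)^{-2},\qquad n_a=0,\qquad D_a=D\beta_a.
\]
\item[Step 1: Cycle.] Choose $a$ minimising $(n_a+1)c_a/D_a$. Run Algorithm \ref{cycle} to obtain $\bar x'$.
\item[Step 2: Update.] Add $1$ to $n_a$ and $f(\bar x)-f(\bar x')$ to $D_a$. Set $\bar x=\bar x'$ and go to Step 1.
\end{description}
\end{algo}

Since $\sum_a\beta_a\le15$, only finitely many ratios in Step 1 lie below any given level, so the minimum exists. The method uses at most four function values per iteration on average. The answers at the single iterations in Steps 2 and 3 of a cycle are not used; they make the candidate stationary points count as iterates.

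We recall \cite[Chapter 7]{CGTbook} that a minimiser $s$ of $g^Ts+\frac12s^TBs$ on the unit ball satisfies
\begin{equation}\label{kkt}
(B+\lambda I)s=-g,\qquad B+\lambda I\succeq0,\qquad\lambda\ge0,\qquad\lambda(1-\|s\|)=0.
\end{equation}
Thus each step minimises a cubic model with regulariser $\lambda$.

\subsection{Main assumption on the stochastic process}
Let $\mathcal F_k$ be the $\sigma$-algebra of everything that precedes the answer at iteration $k$, including $X_k$. Each random number drawn by the method is independent of everything that precedes it.

\begin{assumption}\label{Ao}
There are $p_1,p_2\in(0,1]$ and $\tau_1,\tau_2\ge0$ such that, for all $k$,
\[
\Pr\big(\|\overline{\nabla^jf}(X_k)-\nabla^jf(X_k)\|\le\tau_j\;\big|\;\mathcal F_k\big)\ge p_j,\qquad j=1,2.
\]
\end{assumption}
Nothing is assumed about the joint law of the two events or about the inaccurate answers.

\section{Complexity analysis of the algorithm}
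As in \cite{BG}, we bound the expectation of the hitting time
\[
N_\epsilon=\inf\{k\ge0:\ \|\nabla f(X_k)\|\le\epsilon\}.
\]

\begin{defn}
A guess is \emph{valid} if $\hat L\ge L$ and, for $j=1,2$, each scaled estimate of order $j$ used by Select has error at most $\nu_j$ with conditional probability at least $\hat p_j$. A cycle is \emph{successful} if it performs an iteration at a point with $\|\nabla\varphi\|\le1$, or returns a point with $\varphi\le\varphi(0)-m/4$.
\end{defn}

In Sections 3.1--3.3 the guess is valid, probabilities are conditional on the history before the cycle, and the constants in $O(\cdot)$ do not depend on $\theta$.

\subsection{Existing and preliminary results}
The first lemma is the argument of \cite{MS} in our setting. It needs only $\hat L\ge L$.

\begin{lemma}\label{lsel}
If some candidate has error at most $e$, the result of Select has error at most $3e+2\nu_j$.
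\end{lemma}
\begin{proof}
By Taylor's theorem, the finite differences approximate $\nabla^j\varphi(z)[u]$ within $\ell t^2/6$ and $\ell t/3$, hence within $\nu_j$. Let $P$ have error at most $e$. If $P$ is returned, we are done. Otherwise $P$ is deleted in favour of some $P'$. Then both $P[u]$ and $P'[u]$ are within $e+\nu_j$ of the finite difference. At that moment the list has diameter $\|P-P'\|\le2e+2\nu_j$, and it contains the final result.
\end{proof}

\begin{lemma}\label{lest}
Consider a call to Estimate$_j(z,P)$ and condition on its past. Let $A=\nabla^j\varphi(z)$ and $e=\|P-A\|$. The call takes at most $4K_j$ iterations in expectation, and
\begin{equation}\label{e1}
\E\|P^{(1)}-A\|^2\le50\nu_j^2+18\theta e^2.
\end{equation}
Moreover, $Y=A+\xi+b$ with $\E\xi=0$ and
\begin{equation}\label{e2}
\E\|b\|\le5\nu_j+3\theta^Je,\qquad\E\|\xi s\|^2\le25\cdot2^J\nu_j^2+36\theta e^2.
\end{equation}
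Here $s=1$ if $j=1$, and $s$ is any fixed vector with $\|s\|\le1$ if $j=2$.
\end{lemma}
\begin{proof}
Level $l\le J$ is reached with probability $2^{1-l}$, and $\sum_ll2^{1-l}\le4$. Given the history before level $l$, all its estimates are inaccurate with probability at most $(1-\hat p_j)^{lK_j}\le\theta^l$. By Lemma \ref{lsel}, the error $E_l=P^{(l)}-A$ has norm at most $5\nu_j$ outside this event, and at most $3e+2\nu_j$ always. The conditional first and second moments of $\|E_l\|$ are therefore at most $5\nu_j+3\theta^le$ and $50\nu_j^2+18\theta^le^2$. This proves \eqref{e1}.

Set $E_l=0$ for levels not reached. Since $W_1=1$ and $W_{J+1}=0$, we have $Y-A=\xi+b$ with
\[
\xi=\sum_{l<J}(W_l-W_{l+1})E_l,\qquad b=W_JE_J.
\]
For $l<J$, $W_l-W_{l+1}=\pm W_l$, with the sign given by a coin tossed after $E_l$ is determined. Hence $\xi$ is a sum of martingale differences, and $\E\|\xi s\|^2\le\sum_{l<J}\E[W_l^2\|E_l\|^2]$. Now \eqref{e2} follows from $\E W_l=1$, $\E W_l^2=2^{l-1}$ and $\theta\le1/4$.
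\end{proof}

By Lemma \ref{lest} and Markov's inequality, a cycle is interrupted with probability at most $\theta$. We therefore analyse the uninterrupted cycle, formally supplying exact derivatives once the budget $c_a$ is spent. By Lemma \ref{lsel}, with probability at least $1-2\theta$ Step 1 gives
\begin{equation}\label{init}
\|g_0-\nabla\varphi(0)\|\le5\nu_1,\qquad\|B_0-\nabla^2\varphi(0)\|\le5\nu_2.
\end{equation}
In the next two proofs we condition on such an outcome. We write $e_i,\xi_i,b_i$ for the quantities of Lemma \ref{lest} in the call at $z_i$, and $\lambda_i$ for the multiplier of $s_i$.

\subsection{Progress of a cycle with $\hat p_1\le\hat p_2$}
Here one accurate gradient has to serve for $m$ steps. The errors of the gradient updates are nearly centred, so they add up to about $\ell\sqrt m$.

\begin{lemma}\label{lG}
If $\theta$ is small enough, a cycle of type G is successful with probability at least $1/2$.
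\end{lemma}
\begin{proof}
Let $z_{-1}=0$ and $\delta_i=\|B_i-\nabla^2\varphi(z_{i-1})\|$. Then $e_i\le\delta_i+2\ell$ and $\delta_0\le5\nu_2\le5\ell$. By \eqref{e1},
\[
\E\delta_{i+1}^2\le50\ell^2+36\theta(\E\delta_i^2+4\ell^2).
\]
Hence $\E\delta_i^2$ and $\E e_i^2$ are $O(\ell^2)$, uniformly in $i$. Since $m\ell^2=\theta^2$,
\begin{equation}\label{GB}
\E\max_{i<m}\|B_i-\nabla^2\varphi(x_i)\|\le\ell+\Big(\sum_{i<m}\E\delta_i^2\Big)^{1/2}=O(\theta).
\end{equation}

At step $i$, the error $g_i-\nabla\varphi(x_i)$ changes by $\zeta_i+\xi_is_i+b_is_i$, where
\[
\zeta_i=\nabla^2\varphi(z_i)s_i-\int_0^1\nabla^2\varphi(x_i+ts_i)s_i\,dt.
\]
We have $\|\zeta_i\|\le\ell$. Since $z_i$ is uniform on the step, $\zeta_0,\xi_0s_0,\zeta_1,\xi_1s_1,\dots$ is a martingale difference sequence. By \eqref{e2} and $2^J\le4m$, its second moments add up to $O(m\ell^2+m^2\nu_2^2)=O(\theta^2)$. As $\theta^J\le\theta/m$, we also have $\sum_i\E\|b_i\|=O(\theta)$. Doob's inequality and \eqref{init} give
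\begin{equation}\label{Gg}
\E\max_{i<m}\|g_i-\nabla\varphi(x_i)\|=O(\theta).
\end{equation}

With probability $1-O(\theta)$, both maxima in \eqref{GB} and \eqref{Gg} are at most $1/20$. By \eqref{kkt}, $\|g_i+B_is_i\|=\lambda_i$ and $g_i^Ts_i+\frac12s_i^TB_is_i\le-\lambda_i/2$. On this event, Taylor's theorem gives
\begin{equation}\label{Gstep}
\|\nabla\varphi(x_{i+1})\|\le\lambda_i+\tfrac15,\qquad\varphi(x_i)-\varphi(x_{i+1})\ge\tfrac12\lambda_i-\tfrac1{10}\qquad(i<m).
\end{equation}
So either some $x_{i+1}$ has $\|\nabla\varphi(x_{i+1})\|\le1$, or each step decreases $\varphi$ by at least $3/10$. The total failure probability is $O(\theta)$.
\end{proof}

\subsection{Progress of a cycle with $\hat p_1>\hat p_2$}
Now one accurate Hessian has to serve for $m$ steps. The noise in $Y_i$ is controlled by the differences $d_i=s_i-s_{i-1}$, and large differences themselves force a decrease.

\begin{lemma}\label{lH}
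If $\theta$ is small enough, a cycle of type H is successful with probability at least $1/2$.
\end{lemma}
\begin{proof}
All the points $x_i,z_i,w_i$ have norm at most $m$. On this ball, \eqref{init} gives
\begin{equation}\label{stale}
\|\nabla^2\varphi(x)-B_0\|\le5\theta+\ell m\le\mu.
\end{equation}
Let $q$ be the least integer $q\le m$ such that $\mu\sum_{i<q}\|d_i\|^2\ge8m$, and let $q=m$ if there is none. The event $\{i<q\}$ is determined before the call at $z_i$, and $\mu\sum_{i<q-1}\|d_i\|^2<8m$.

\emph{The noise.} Let $\delta_i=\|\hat g_i-\nabla\varphi(z_i)\|$ and $d_{-1}=d_{-2}=0$. We have $\|z_i-z_{i-1}\|\le2$ and
\[
z_i-2z_{i-1}+z_{i-2}=\tfrac32d_{i-1}-\tfrac12d_{i-2}.
\]
Expanding $\nabla\varphi$ at $z_{i-1}$ and using \eqref{stale},
\[
e_i\le2\delta_{i-1}+\delta_{i-2}+2\mu(\|d_{i-1}\|+\|d_{i-2}\|)+4\ell.
\]
The number $\mathcal E=\E\sum_{i<q}e_i^2$ is finite, because $\delta_i\le3e_i+2\theta$ always. Squaring, summing and applying \eqref{e1} gives $\mathcal E=O(\theta\mathcal E+Tm)$. Thus $\mathcal E=O(Tm)$ for small $\theta$. From \eqref{e2}, $2^J\le4T$ and $\theta^J\le\theta/T$, we get
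\[
V:=\E\sum_{i<q}\|\xi_i\|^2=O(\theta Tm),\qquad\E\sum_{i<q}\|b_i\|\le5\theta m+\frac{3\theta}{T}\sqrt{m\mathcal E}=O(\theta m).
\]
With $\mathcal W$ ranging over the windows, define
\[
Z=\max_{r\le q}\Big|\sum_{i<r}\xi_i^Ts_{i-1}\Big|+\sum_{\mathcal W}\Big\|\sum_{i\in\mathcal W,\,i<q}\xi_i\Big\|+\frac2\mu\sum_{i<q}\|\xi_i\|^2+\sum_{i<q}\|b_i\|.
\]
The first term has mean at most $2\sqrt V$, by Doob's inequality. The second has mean at most $T\sqrt V$, by orthogonality and the Cauchy--Schwarz inequality. Since $m=T^3$, it follows that $\E Z=O(\sqrt\theta\,m)$. Hence $Z\le m/10$ with probability $1-O(\sqrt\theta)$. We work on this event.

\emph{The decrease.} Fix a window with first index $i_0$. Let $A=\nabla^2\varphi(x_{i_0})$ and $M=\mu I+\frac12(B_0-A)$, so that $\frac\mu2I\preceq M\preceq\frac{3\mu}2I$. For $i$ in the window, $w_i-z_i=d_i/2$, and both points are within distance $T$ of $x_{i_0}$. Therefore
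\[
\nabla\varphi(w_i)=\nabla\varphi(z_i)+\tfrac12Ad_i+v_i,\qquad\|v_i\|\le\ell T\le\theta.
\]
By \eqref{kkt}, $Y_i+(\mu I+\frac12B_0)d_i+\lambda_is_i=0$. As $Y_i=\nabla\varphi(z_i)+\xi_i+b_i$, we obtain
\begin{equation}\label{Hid}
\nabla\varphi(w_i)=-Md_i-\lambda_is_i-\xi_i-b_i+v_i.
\end{equation}
We combine this with
\begin{gather*}
\varphi(x_{i+1})-\varphi(x_i)\le\nabla\varphi(w_i)^Ts_i+\ell/24,\\
2s_i^TMd_i=s_i^TMs_i-s_{i-1}^TMs_{i-1}+d_i^TMd_i,\\
-\xi_i^Ts_i\le-\xi_i^Ts_{i-1}+\tfrac2\mu\|\xi_i\|^2+\tfrac\mu8\|d_i\|^2.
\end{gather*}
The telescoping terms lose at most $3\mu/4$ per window, which is $3m/80$ in total. The terms $v_i$ and $\ell/24$ lose at most $2\theta m$, and the noise loses at most $Z$. Hence
\begin{equation}\label{Hdec}
\varphi(0)-\varphi(x_r)\ge\sum_{i<r}\Big(\lambda_i+\frac\mu8\|d_i\|^2\Big)-\frac m5\qquad\text{for all }r\le q.
\end{equation}

If the threshold defining $q$ is reached, \eqref{Hdec} gives $\varphi(x_q)\le\varphi(0)-4m/5$. Otherwise $q=m$. Suppose then that $\|\nabla\varphi(\bar w)\|>1$ at the mean $\bar w$ of every window $\mathcal W$. Expand $\nabla\varphi(w_i)$ at $\bar w$. The linear terms cancel in the sum, and each remainder is at most $\ell T^2/2\le\theta$. With \eqref{Hid}, this gives
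\[
T(1-\theta)\le\Big\|\sum_{i\in\mathcal W}\nabla\varphi(w_i)\Big\|\le3\mu+T\theta+\sum_{i\in\mathcal W}(\lambda_i+\|b_i\|)+\Big\|\sum_{i\in\mathcal W}\xi_i\Big\|.
\]
Summing over the windows, $\sum_{i<m}\lambda_i\ge m(1-2\theta-\frac3{20})-Z\ge\frac7{10}m$. By \eqref{Hdec}, $\varphi(x_m)\le\varphi(0)-m/2$. The total failure probability is $O(\sqrt\theta)$.
\end{proof}

\subsection{Bound on the expected number of iterations}
From now on $\theta$ is a fixed absolute constant for which Lemmas \ref{lG} and \ref{lH} hold.

\begin{theorem}\label{thmain}
Let Assumptions \ref{Af} and \ref{Ao} hold, and let $\epsilon>0$ satisfy
\begin{equation}\label{tol}
\tau_1\le\tfrac\theta2\,\epsilon,\qquad\tau_2\le\tfrac\theta2\sqrt{L\epsilon}\,\min(1,p_1/p_2)^{3/4}.
\end{equation}
Then, for an absolute constant $C$, Algorithm \ref{outer} satisfies
\begin{equation}\label{bound}
\E[N_\epsilon]\le C(\Delta+D)\left[\Gamma(p_1,p_2)\frac{\sqrt L}{\epsilon^{3/2}}+\frac{\Lambda^8}{D\,p_{\min}}\right],
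\end{equation}
where $\Lambda=2+|\log_2L|+|\log_2\epsilon|+\log_2(1/p_{\min})$.
\end{theorem}
\begin{proof}
Let $*$ be the guess with $\hat L\in[L,2L)$, $\hat\epsilon\in(\epsilon/2,\epsilon]$ and $\hat p_j\in(p_j/2,p_j]$. Its scaled tolerances are $\tau_1/\hat\epsilon\le\nu_1$ and
\[
h\tau_2/\hat\epsilon\le\tfrac\theta2\sqrt{2\ell}\,\min(1,p_1/p_2)^{3/4}\le\nu_2,
\]
where for type G we used $p_1/p_2\le2/m$. So the guess is valid. A successful cycle with this guess either has an $\epsilon$-stationary iterate or decreases $f$ by at least $r_*=m\hat\epsilon h/4$.

We have $c_*=O(1/p_{\min})$ and $\beta_*\ge\Lambda^{-8}$. Also, $m\sqrt\ell$ equals $\sqrt\theta\,m^{3/4}$ for type G and $\sqrt\theta\,T^2$ for type H. In both cases,
\begin{equation}\label{ratio}
\frac{c_*}{r_*}=O\Big(\frac{\sqrt L\,\epsilon^{-3/2}}{p_{\min}\,m\sqrt\ell}\Big)=O\big(\Gamma(p_1,p_2)\sqrt L\,\epsilon^{-3/2}\big).
\end{equation}

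Let $S_t$ count the successes among the first $t$ cycles with guess $*$, where cycles that never take place count as successes. By Lemmas \ref{lG} and \ref{lH} and the Azuma--Hoeffding inequality, $\Pr(S_t<t/4)\le e^{-t/8}$. Hence $\Xi=\sup_{t\ge0}(t+1)/(1+S_t)$ satisfies
\[
\E\,\Xi\le4+\sum_{t\ge0}(t+1)e^{-t/8}=O(1).
\]

Consider a cycle that starts before any $\epsilon$-stationary iterate has occurred, and let $a$ be its guess. At that moment $D_*\ge D\beta_*+r_*S_{n_*}$, so
\[
\frac{(n_a+1)c_a}{D_a}\le\frac{(n_*+1)c_*}{D_*}\le\frac{\Xi\,c_*}{\min(D\beta_*,r_*)}.
\]
The numerator on the left bounds the iterations spent on guess $a$ up to the end of this cycle. Each $D_a$ is nondecreasing, and $\sum_aD_a\le15D+\Delta$ at all times. Summing over $a$ gives
\[
N_\epsilon\le(15D+\Delta)\,\Xi\,\Big(\frac{c_*}{r_*}+\frac{c_*}{D\beta_*}\Big).
\]
Taking expectations and using \eqref{ratio} proves \eqref{bound}.
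\end{proof}

The second term in \eqref{bound} is polylogarithmic in $1/\epsilon$. For $D\le\Delta$ and small $\epsilon$, the bound is therefore $O(\Gamma\sqrt L\Delta\epsilon^{-3/2})$. The tolerances \eqref{tol} have the orders $\epsilon$ and $\sqrt\epsilon$, as in \cite{SX}.

\section{Dynamic accuracy requirements}
The tolerances of \cite{BG} are tighter than \eqref{tol} when $\|\nabla f\|$ is of order $\epsilon$, but looser when the gradient is large. The same algorithm handles tolerances of this kind.

\begin{assumption}\label{Ad}
The gradient of $f$ is $L_g$-Lipschitz. For some $\kappa>0$, Assumption \ref{Ao} holds with $\tau_1$ and $\tau_2$ replaced, respectively, by
\[
\min\big\{\tfrac18\|\nabla f(X_k)\|,\ \kappa\|\nabla f(X_k)\|^2\big\}\qquad\text{and}\qquad\kappa\|\nabla f(X_k)\|.
\]
\end{assumption}

For comparison, an accurate model in \cite{BG} has a bounded Hessian, satisfies $\|\overline{\nabla f}\|\le\kappa_g$, and has gradient error at most $\zeta_k\|\overline{\nabla f}\|^2$. For steps shorter than one, its Hessian error is at most a constant times $\|\overline{\nabla f}\|$. These error bounds imply the two above, for a suitable $\kappa$, whenever $\zeta_k\le1/(9\kappa_g)$.

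\begin{theorem}\label{thdyn}
Under Assumptions \ref{Af} and \ref{Ad}, \eqref{bound} holds for all $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $L,L_g,\kappa,p_1,p_2$.
\end{theorem}
\begin{proof}
It suffices to show that a cycle with guess $*$ is successful with probability at least $1/2$. In this proof, $O(\cdot)$ may depend on $L,L_g,\kappa,p_1,p_2$, and hence on $m$, but not on $\epsilon$.

Suppose first that $\|\nabla\varphi(0)\|>\epsilon^{-1/3}$. By Lemma \ref{lsel}, with probability at least $1-\theta$,
\[
\|g_0-\nabla\varphi(0)\|\le\tfrac38\|\nabla\varphi(0)\|+2\theta\le\tfrac12\|\nabla\varphi(0)\|.
\]
Then $g_0^T\nabla\varphi(0)\ge\frac12\|g_0\|^2$ and $\|g_0\|\ge\frac12\epsilon^{-1/3}$. The Lipschitz constant of $\nabla\varphi$ is $L_gh/\hat\epsilon=O(\epsilon^{-1/2})$. Thus $\varphi(x^+)\le\varphi(0)-m/2+O(\epsilon^{1/6})$, and the cycle is successful for small $\epsilon$.

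Now let $\|\nabla\varphi(0)\|\le\epsilon^{-1/3}$. Call a point \emph{safe} if $\|\nabla\varphi\|\le3\epsilon^{-1/3}$ there. At safe points the unscaled tolerances are $O(\epsilon^{4/3})$ and $O(\epsilon^{2/3})$, so they satisfy \eqref{tol} for small $\epsilon$. Consider an auxiliary cycle that coincides with the true one until Estimate is called at an unsafe point, and receives exact derivatives from then on. Lemmas \ref{lG} and \ref{lH} apply to it. We work on the event, of probability at least $1/2$, on which their proofs give success.

We claim that $z_i$ is safe if every $x_l$ computed before the call at $z_i$ has $\varphi(x_l)>\varphi(0)-m/4$.

For type G, summing the second inequality in \eqref{Gstep} gives $\lambda_l=O(1)$ for $l\le i$. The first inequality then gives $\|\nabla\varphi(x_{l+1})\|=O(1)$. Since $\nabla\varphi$ is within $\ell$ of an affine map on $[x_i,x_{i+1}]$, we get $\|\nabla\varphi(z_i)\|\le\|\nabla\varphi(0)\|+O(1)$.

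For type H, the hypothesis of the claim implies $i<q$. By \eqref{Hdec}, $\lambda_l=O(1)$ for $l<i$. By \eqref{Hid} and $Z\le m/10$, also $\|\nabla\varphi(w_l)\|=O(1)$. Now $w_l$ is the midpoint of $[x_l,x_{l+1}]$, and for $i\ge1$, $x_i$ is the midpoint of $[w_{i-1},z_i]$. Therefore
\begin{align*}
\nabla\varphi(x_{l+1})&=2\nabla\varphi(w_l)-\nabla\varphi(x_l)+O(1),\\
\nabla\varphi(z_i)&=2\nabla\varphi(x_i)-\nabla\varphi(w_{i-1})+O(1).
\end{align*}
As $z_0=0$, we have $\|\nabla\varphi(z_i)\|\le2\|\nabla\varphi(0)\|+O(1)$ in all cases. The claim follows for small $\epsilon$.

So the two cycles coincide either throughout, or until a point with $\varphi\le\varphi(0)-m/4$ has been computed. In both cases the true cycle is successful.
\end{proof}

\section{Optimality of the complexity bound}
In this section a \emph{method} is any measurable randomised rule that starts at the origin and uses at most $Q(k+1)$ exact function values before iteration $k$. The integer $Q$ is fixed but arbitrary. The method may know all the parameters and may query any points. Other notation is local to the section.

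\subsection{Reduction to chains}
\begin{defn}
Let $F\in C^\infty(\R^d)$ have bounded first and second derivatives and $\|\nabla^3F\|=O(1)$. Let $\lambda>0$ and $\tilde F=F+\frac\lambda2\|\cdot\|^2$. Let $\mathcal I$ be a family of subsets of $\{1,\dots,d\}$ containing $\emptyset$, and let $\Phi:\mathcal I\to\R$ satisfy $\Phi(\emptyset)=0$. These data form a \emph{chain} with parameters $(S,\delta,\gamma,\alpha_1,\alpha_2)$, where $S,\delta\ge1$, if $\tilde F(0)-\inf\tilde F\le S\delta$ and the following hold whenever $z$ is supported in $I\in\mathcal I$.
\begin{itemize}
\item[(C1)] If $\Phi(I)<S$, then $\|\nabla\tilde F(z)\|\ge\gamma$.
\item[(C2)] For $j=1,2$, some $I'\in\mathcal I$ with $\Phi(I')\le\Phi(I)+\alpha_j$ contains $I$ and the indices of all nonzero rows of $\nabla^jF(z)$.
\end{itemize}
\end{defn}

\begin{lemma}\label{llift}
Given a chain, $\tau>0$, $p_1,p_2$ and $Q$, there is a dimension $n$ with the following property. For every method there are a function $f$ on $\R^n$ and an oracle satisfying Assumption \ref{Ao} with $\tau_1=\tau_2=\tau$, such that $\|\nabla^3f\|\le C_1$, $f(0)-\inf f\le2S\delta$ and
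\[
\Pr\Big(N_{\gamma/2}\ge\frac{S}{4(p_1\alpha_1+p_2\alpha_2)}\Big)\ge\frac12.
\]
The constant $C_1$ is absolute.
\end{lemma}
\begin{proof}
\emph{The instance.} We take $R$ large, then $\eta\in(0,1)$ small, then $n$ large. Constants in $O_F(\cdot)$ depend only on the chain. Let $\psi:\R^n\to[0,1]$ be a smooth radial function, equal to $1$ for $\|x\|\le R/2$ and to $0$ for $\|x\|\ge R$, with $\|\nabla^j\psi\|=O(R^{-j})$ for $j\le3$. Let $U\in\R^{n\times d}$ have independent $N(0,1/n)$ entries, and set
\[
f(x)=\psi(x)F(z)+\tfrac\lambda2\|x\|^2,\qquad z=U^Tx.
\]
Let $\bar z$ be $z$ with all entries of modulus at most $\eta$ replaced by zero. Using independent coins, the oracle returns
\[
\psi(x)U\nabla F(\bar z)+F(z)\nabla\psi(x)+\lambda x\qquad\text{and}\qquad\psi(x)U\nabla^2F(\bar z)U^T+\lambda I
\]
with probabilities $p_1$ and $p_2$, respectively. When a coin fails, the corresponding answer is zero.

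Call $U$ \emph{regular} if $\|U^TU-I\|\le\eta$, and suppose that this holds. On the support of $\psi$ we have $|F(z)|=O_F(R)$. By the product rule, $\|\nabla^3f\|\le O(1)+O_F(1/R)\le C_1$, and the two displayed answers have errors $O_F(\eta+1/R)\le\tau$.

The term $\psi(x)F(U^Tx)$ has gradient $O_F(1)$. For $\|x\|\ge R/2$, this gives $\|\nabla f(x)\|\ge\gamma$ and $f(x)\ge f(0)$. For $\|x\|<R/2$,
\[
f(x)\ge\tilde F(z)-\lambda\eta R^2,\qquad\sqrt2\,\|\nabla f(x)\|\ge\|U^T\nabla f(x)\|\ge\|\nabla\tilde F(\bar z)\|-O_F(\eta).
\]
Thus $f(0)-\inf f\le2S\delta$, and
\begin{equation}\label{stat}
\|\nabla f(x)\|\le\gamma/2\quad\Longrightarrow\quad\|x\|<R\ \text{ and }\ \|\nabla\tilde F(\bar z)\|<\gamma.
\end{equation}

\emph{The information gained.} We now let $U$ be random, without conditioning on regularity. Let $N=\lfloor S/(4(p_1\alpha_1+p_2\alpha_2))\rfloor$, and follow the run until $X_N$ is chosen. Start with $I=\emptyset$. At an iteration with $\|X_k\|<R$, declare an \emph{escape} and stop if $\bar z$ is not supported in $I$. Otherwise enlarge $I$ according to (C2), by a fixed rule, once for each coin that succeeds.

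Fix a column $u_i$ of $U$. Condition on the other columns, on the coins and on the randomness of the method. Until $i$ enters $I$ or an escape occurs, the run depends on $u_i$ only through its inner products with the queried points. There are at most $N'=(Q+1)(N+1)$ such points, including those used for function values. Orthonormalise them in order. Each new direction is determined by the earlier inner products, so the coefficients of $u_i$ along these directions are independent $N(0,1/n)$ variables.

An escape through the index $i$ requires the sum of their squares to exceed $\eta^2/R^2$. By Markov's inequality and a union bound, an escape has probability at most $dN'R^2/(n\eta^2)$. Also $\E\|U^TU-I\|^2\le d(d+1)/n$. For large $n$, with probability at least $3/4$, $U$ is regular and there is no escape.

When $X_N$ is chosen, the largest value taken so far by $\Phi(I)$ has mean at most $N(p_1\alpha_1+p_2\alpha_2)\le S/4$. So it is below $S$ with probability at least $3/4$. By (C1) and \eqref{stat}, with probability at least $1/2$, $U$ is regular and $N_{\gamma/2}\ge N+1$. Some fixed regular $U$ therefore has the required property.
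\end{proof}

Both chains use the same scalar functions. Fix a smooth nondecreasing $\Psi$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $\varrho\ge1$, set
\begin{gather*}
\omega_\varrho(y)=1+\int_{-\infty}^y\Psi(u+2)\Psi(\varrho+1-u)\,du,\qquad\pi(y)=\int_y^\infty(1-\Psi(u+2))\,du,\\
\chi_\varrho(a,y)=\omega_\varrho(y)\,\Psi\big(1+a/\omega_\varrho(y)\big).
\end{gather*}
The function $\pi$ is nonnegative and nonincreasing, and vanishes on $[-1,\infty)$. Moreover, $\omega_\varrho'=1$ on $[-1,\varrho]$ and $\omega_\varrho'-\pi'=1$ on $(-\infty,\varrho]$.

\begin{lemma}\label{lgate}
The following hold uniformly in $\varrho$.
\begin{itemize}
\item[(i)] $0\le\chi_\varrho\le\varrho+3$, and $\chi_\varrho$ is nondecreasing in each argument.
\item[(ii)] $\chi_\varrho(a,y)=\omega_\varrho(y)$ if $a\ge0$, and $\chi_\varrho(a,y)=0$ if $a\le-\frac32$ and $y\le\frac12$.
\item[(iii)] The partial derivatives of $\chi_\varrho$ of orders $1,2,3$ are $O(1)$. The derivatives $\partial_a^3\chi_\varrho$ and $\partial_a^2\partial_y\chi_\varrho$ are $O(1/(1+a^2))$.
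\end{itemize}
\end{lemma}
\begin{proof}
The function $\omega_\varrho$ is nondecreasing, takes values in $[1,\varrho+3]$, and is at most $3$ for $y\le\frac12$. Its first three derivatives are $O(1)$. For $w\ge1$, let $\Theta(a,w)=w\Psi(1+a/w)$. Then $\Theta_a=\Psi'$ and $\Theta_w=\Psi-(a/w)\Psi'$ are nonnegative and bounded, since $\Psi'(1+a/w)=0$ unless $-w/2\le a\le0$. The derivatives of $\Theta$ of order $j=2,3$ vanish outside this range and are $O(w^{1-j})$ by homogeneity. The statements follow from $\chi_\varrho(a,y)=\Theta(a,\omega_\varrho(y))$.
\end{proof}

\subsection{A chain for $p_1\le p_2$}
In this chain the gradient is spread over many coordinates. The function is locally linear in almost all the unknown ones, so a Hessian reveals few of them.

\begin{lemma}\label{lc1}
For integers $S\ge1$ and $M\ge6$, there is a chain with $\delta=M(\sqrt M+3)$, $\gamma=\sqrt M/4$, $\alpha_1=1$ and $\alpha_2=28/M$.
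\end{lemma}
\begin{proof}
Let $z=(z_{b,i})$ consist of $S$ blocks of $M$ coordinates. Set $\lambda=1/(2\sqrt M)$, $c_i=M/2+i/4$, $t_0=M$ and
\[
t_b=\sum_{i=1}^M\Psi(z_{b,i}/\sqrt M),\qquad F(z)=\sum_{b=1}^S\sum_{i=1}^M\big[\pi(z_{b,i})-\chi_{\sqrt M}(t_{b-1}-c_i,z_{b,i})\big].
\]
Then $\tilde F(0)\le0$ and $\tilde F\ge-S\delta$. The first and second derivatives of $F$ are bounded.

\emph{Smoothness.} Let $P(t,y)=\sum_i\chi_{\sqrt M}(t-c_i,y_i)$. By Lemma \ref{lgate}(iii), its third derivative along a unit vector $(\dot t,\dot y)$ is
\[
O\Big(\sum_i\frac1{1+(t-c_i)^2}+\sum_i\dot y_i^2\Big)=O(1).
\]
Its first and second derivatives are $O(M)$. The first three derivatives of $t_b$ are $O(1)$, $O(M^{-1})$ and $O(M^{-3/2})$. By the chain rule, $P(t_{b-1},z_b)$ has third derivative $O(1)$. Each block enters at most two such terms, and the $\pi$ terms are separable. Hence $\|\nabla^3F\|=O(1)$.

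\emph{Property} (C1). Let $n_b$ be the number of indices of $I$ in block $b$. Let $\mathcal I$ consist of the sets for which $n_b>0$ implies $n_{b-1}\ge M/4$, for all $b\ge2$. Set $\Phi(I)=\sum_b\min(1,4n_b/M)$.

If $z$ is supported in $I$, then $t_b\le n_b$ for $b\ge1$. If also $\Phi(I)<S$, there is a least $b$ with $t_b<3M/4$. Then $t_{b-1}\ge c_i$ for all $i$, and more than $M/4$ indices $i$ have $z_{b,i}<\sqrt M$. For each of them, Lemma \ref{lgate}(i)--(ii) gives
\[
\partial_{b,i}\tilde F\le\pi'(z_{b,i})-\omega_{\sqrt M}'(z_{b,i})+\lambda z_{b,i}\le-\tfrac12.
\]
Thus $\|\nabla\tilde F(z)\|\ge\sqrt M/4$.

\emph{Property} (C2). Let $(b,i)\notin I$, so that $z_{b,i}=0$. In a neighbourhood of $z$,
\[
\partial_{b,i}F=-\partial_y\chi_{\sqrt M}(t_{b-1}-c_i,z_{b,i}).
\]
This is locally equal to $0$ if $t_{b-1}<c_i-\frac32$, and locally equal to $-1$ if $t_{b-1}>c_i$. So in each block at most $7$ indices outside $I$ have a nonzero Hessian row.

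If $\Phi(I)=S$, take $I'$ to be the set of all indices. Otherwise let $b^*$ be the first block with $n_b<M/4$. The later blocks have $n_b=0$ and $t_{b-1}<M/4<c_i-\frac32$, so their gradient entries and Hessian rows vanish. Adding the nonzero rows to $I$ therefore gives a set in $\mathcal I$ and changes only the term $b^*$ of $\Phi$. The change is at most $1$ for the gradient and at most $28/M$ for the Hessian.
\end{proof}

\subsection{A chain for $p_1>p_2$}
Here each block contains $k^2$ paths, which gradients cross one coordinate at a time, as in \cite{Zhou}. A slowly varying gate hides the later blocks from the Hessian.

\begin{lemma}\label{lc2}
For integers $S,k\ge1$, there is a chain with $\delta\asymp k^2$, $\gamma=1$, $\alpha_1=k^{-3}$ and $\alpha_2=1$, where $\delta$ does not depend on $S$.
\end{lemma}
\begin{proof}
\emph{The path matrix.} Let $A_0=I+k^2\mathcal L$, where $\mathcal L$ is the Laplacian of the path with $3k$ vertices. Then $I\preceq A_0\preceq5k^2I$. Let $\mathbf a$ and $\mathbf b$ be the indicator vectors of the first and last $k$ vertices, scaled to unit norm. Put $\varrho=6e^9$. We claim that
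\begin{equation}\label{green}
\mathbf a^TA_0^{-1}\mathbf a,\quad\mathbf a^TA_0^{-1}\mathbf b,\quad\mathbf b^TA_0^{-1}\mathbf b\quad\text{lie in }[2/\varrho,1].
\end{equation}
The upper bound follows from $A_0\succeq I$. Let $u$ be column $j$ of $A_0^{-1}$. It is nonnegative because $A_0$ is an M-matrix, and its entries sum to $1$. For $i<j$, adding the first $i$ equations gives $k^2(u_{i+1}-u_i)=\sum_{l\le i}u_l$. Hence $u_i\le u_{i+1}\le(1+3/k)u_i$, and the symmetric statement holds beyond $j$. So $u_j\ge1/(3k)$ and every entry is at least $e^{-9}/(3k)$. This proves \eqref{green}.

\emph{The function.} A block is $v=(y_1,\dots,y_{k^2},t)$ with $y_i\in\R^{3k}$ and $t\in\R$. Let $A=\mathrm{diag}(A_0,\dots,A_0,k^{-2})$ and $\lambda=10k^2$. With the convention $\mathbf b^Ty_0=1$, set
\[
W(v)=\varrho\sum_{i=1}^{k^2}\chi_{\varrho+1}(2\mathbf b^Ty_{i-1}-2,\ \mathbf a^Ty_i)+2\chi_{k^2}(2\mathbf b^Ty_{k^2}-2,\ t).
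\]
The terms of $W$ depend on disjoint sets of consecutive coordinates. We call these sets \emph{cells}, and we make each remaining coordinate a cell by itself. A block then has at least $k^3$ cells. By Lemma \ref{lgate}, $0\le W=O(k^2)$, $\|\nabla W\|=O(k)$, and $\nabla^2W$ and $\nabla^3W$ are $O(1)$.

Choose an absolute constant $C_2$ with $1+k^2+\sup\|\nabla W\|\le C_2k^2$. Let $\zeta=\omega_{5C_2^2}-\omega_{5C_2^2}(0)$ and
\[
q(v)=k^6\,\zeta\Big(\frac{v^T(\lambda I-A)v}{2k^6}\Big).
\]
For $z=(v_1,\dots,v_S)$, let $t_b$ be the last coordinate of $v_b$, put $t_0=k^2$, and define
\[
F(z)=\sum_{b=1}^S\Big[2\pi(t_b)-\Psi(t_{b-1}/k^2)\big(q(v_b)+W(v_b)\big)\Big].
\]
Since $0\le q(v)\le\frac\lambda2\|v\|^2$, we have $\tilde F(0)\le0$ and $\tilde F\ge-S\sup W$. This gives the stated $\delta$.

The spectrum of $(\lambda I-A)/k^2$ lies in $[5,10]$. So $q(v)=k^6\bar q(v/k^2)$, where $\bar q$ is constant outside a ball of radius $O(1)$ and has derivatives $O(1)$ up to order three. Hence $\|\nabla^j(q+W)\|=O(k^{6-2j})$ for $0\le j\le3$. The $j$th derivative of $\Psi(t/k^2)$ is $O(k^{-2j})$, and each block enters at most two summands. The product rule gives $\|\nabla^3F\|=O(1)$ and bounded first and second derivatives.

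\emph{Property} (C2). Let $\mathcal I$ consist of the unions of initial cells of $z$. Let $\Phi(I)$ be the number of cells in $I$, divided by the number of cells per block. There is nothing to prove if $I$ contains all indices. Otherwise let $z$ be supported in $I$, and let $b$ be the first block not contained in $I$. Then $t_{b'}=0$ for $b'\ge b$, so near $z$ the function $F$ does not depend on the blocks after $b$. This gives $\alpha_2=1$.

Within block $b$, the matrix $\lambda I-A$ is tridiagonal. Every term of $W$ except the first vanishes near any point at which its cell is zero. Thus $\nabla F(z)$ is supported in $I$ and the next cell, which gives $\alpha_1=k^{-3}$.

\emph{Property} (C1). If $\Phi(I)<S$, then $t_S=0$. Let $b$ be the first block with $t_b<k^2$, and write $v_b=v=(y_1,\dots,y_{k^2},t)$. Suppose that $\|\nabla\tilde F(z)\|<1$. Since $\Psi(t_{b-1}/k^2)=1$,
\[
\nabla_v\tilde F=A'v-\nabla W(v)+(2\pi'(t)-\beta')e_t,\qquad A'=(1-\zeta')\lambda I+\zeta'A\succeq A.
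\]
Here $e_t$ is the last coordinate vector, $\zeta'\in[0,1]$ is evaluated at the argument in $q(v)$, and $\beta'\ge0$ comes from the next block.

The $y$-components give $\|(y_1,\dots,y_{k^2})\|\le1+\|\nabla W\|$. The last component gives $A'_{tt}t>-1$, hence $t>-k^2$. Thus $\|v\|\le C_2k^2$, and the argument of $\zeta$ is at most $5C_2^2$. It follows that $\zeta'=1$ and $A'=A$.

We show by induction that $\mathbf b^Ty_i\ge1$ for all $i$. If this holds for $i-1$, then
\[
A_0y_i=\alpha\mathbf a+\beta\mathbf b+e,\qquad\alpha=\varrho\,\omega'_{\varrho+1}(\mathbf a^Ty_i)\ge0,\quad\beta\ge0,\quad\|e\|<1.
\]
By \eqref{green}, $-1<\mathbf a^Ty_i<\alpha+\beta+1$. If $\alpha+\beta<\varrho$, this forces $\alpha=\varrho$, which is impossible. So $\alpha+\beta\ge\varrho$, and \eqref{green} gives $\mathbf b^Ty_i\ge2-1=1$.

Finally, $\mathbf b^Ty_{k^2}\ge1$ implies
\[
\partial_t\tilde F\le t/k^2-2\omega_{k^2}'(t)+2\pi'(t)=t/k^2-2<-1.
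\]
This contradicts $\|\nabla\tilde F(z)\|<1$.
\end{proof}

We can now state the lower bound. Let $\rho=\max(p_1,p_2)/p_{\min}$.

\begin{theorem}\label{thlow}
There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\epsilon,\tau_1,\tau_2>0$, $p_1,p_2\in(0,1]$ and $Q$ be given, with $\sqrt L\Delta\epsilon^{-3/2}\ge C\rho^{3/4}$. Then there is a dimension $n$ such that, for every method, some function and oracle satisfying Assumptions \ref{Af} and \ref{Ao}, with $f(0)-f_{low}\le\Delta$, give
\[
\Pr\Big(N_\epsilon\ge c\,\Gamma(p_1,p_2)\sqrt L\,\Delta\,\epsilon^{-3/2}\Big)\ge\frac12.
\]
\end{theorem}
\begin{proof}
If $p_1\le p_2$, use Lemma \ref{lc1} with $M=\lceil6\rho\rceil$. Otherwise use Lemma \ref{lc2} with $k=\lceil\rho^{1/3}\rceil$. In both cases $p_1\alpha_1+p_2\alpha_2=O(p_{\min})$. The ratio $\gamma^{3/2}/\delta$ is of order $\rho^{-3/4}$ in the first case and $\rho^{-2/3}$ in the second. Set
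\[
r=\sqrt{\frac{2C_1\epsilon}{\gamma L}},\qquad S=\Big\lfloor\frac{\Delta\gamma}{4\epsilon r\delta}\Big\rfloor.
\]
For $C$ large enough, $S\ge1$ and $S\asymp\sqrt L\Delta\epsilon^{-3/2}\gamma^{3/2}/\delta$.

Apply Lemma \ref{llift} to the correspondingly rescaled method, and replace its function $f$ by $x\mapsto(2\epsilon r/\gamma)f(x/r)$. The new function has an $L$-Lipschitz Hessian and initial gap at most $\Delta$. Its $\epsilon$-stationary points correspond to the $(\gamma/2)$-stationary points of $f$. For $\tau$ small enough, the rescaled oracle meets the tolerances $\tau_1$ and $\tau_2$.

With probability at least $1/2$, $N_\epsilon$ is therefore at least an absolute constant times $S/p_{\min}$. It remains to note that $\rho^{-3/4}/p_1=\Gamma(p_1,p_2)$ in the first case and $\rho^{-2/3}/p_2=\Gamma(p_1,p_2)$ in the second.
\end{proof}

\section{Conclusion and perspectives}
Theorems \ref{thmain} and \ref{thlow} show that, for small $\epsilon$ and positive tolerances satisfying \eqref{tol}, the optimal dimension-free expected hitting time is of order $\Gamma(p_1,p_2)\sqrt L\Delta\epsilon^{-3/2}$. The threshold on $p$ in \eqref{old} is thus not inherent in the problem. Neither the joint probability nor the smaller of the two probabilities determines the complexity.

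The upper bound is for a new algorithm, not for that of \cite{BG}. It solves its subproblems exactly, and we have not optimised its constants or tested it numerically. It relies on exact function values, as \cite{BG} does, so it does not cover the noisy values allowed in \cite{BGMT,SX}. We have not determined the optimal dependence on $(p_1,p_2)$ with noisy values, in fixed dimension, or for Hessian tolerances larger than those in \eqref{tol}.

\begin{thebibliography}{99}\small
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. 2025.
\bibitem{ACDFSS} Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476.
\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.
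\bibitem{BG} S. Bellavia, G. Gurioli. Stochastic analysis of an adaptive cubic regularisation method under inexact gradient evaluations and dynamic Hessian accuracy. arXiv:2001.10827.
\bibitem{BGMT} S. Bellavia, G. Gurioli, B. Morini, Ph.L. Toint. Adaptive regularization for nonconvex optimization using inexact function values and randomly perturbed derivatives. J. Complexity 68, 2022.
\bibitem{BBD} A.S. Berahas, R. Bollapragada, W. Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625.
\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
\bibitem{CGT} C. Cartis, N.I.M. Gould, Ph.L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. Math. Program. 130, 2011.
\bibitem{CS} C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. 169, 2018.
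\bibitem{CLLZ} L. Chen, C. Liu, L. Luo, J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
\bibitem{CGTbook} A.R. Conn, N.I.M. Gould, Ph.L. Toint. Trust-Region Methods. SIAM, 2000.
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
\bibitem{DCJ} N. Doikov, E.M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. arXiv:2212.00781.
\bibitem{GRVZ} S. Gratton, C.W. Royer, L.N. Vicente, Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. IMA J. Numer. Anal. 38, 2018.
\bibitem{JMP} R. Jiang, A. Mokhtari, F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. arXiv:2412.02175.
\bibitem{MS} S. Mahalanabis, D. \v Stefankovi\v c. Density estimation in linear time. arXiv:0712.2869.
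\bibitem{NP} Yu. Nesterov, B.T. Polyak. Cubic regularization of Newton method and its global performance. Math. Program. 108, 2006.
\bibitem{RG} C.-H. Rhee, P.W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 2015.
\bibitem{SX} K. Scheinberg, M. Xie. First- and second-order stochastic adaptive regularization with cubics: high probability iteration and sample complexity. arXiv:2308.13161.
\bibitem{SX2} K. Scheinberg, M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411.
\bibitem{Shen} Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
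\end{thebibliography}
\end{document}
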